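# A SHORT OPTIMALITY PROOF FOR THE SUBPROBLEMS OF MINIMAX SPARSE FIR FILTER DESIGN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The sparse FIR design method of Jiang, Kwan, Zhu, and Liu repeatedly seeks a sparsest point in an intersection of Euclidean balls. A candidate is obtained by solving an auxiliary maximization problem and thresholding a weighted mean of the centers. Their main theorem states that this candidate is globally optimal if no coefficient lies exactly at the threshold. We prove this theorem in two elementary steps: differentiating one rational function, and averaging the ball inequalities. The proof uses no Lagrangian, no weak or strong duality, and no multiplier, minimax, or envelope theorem. Under the same hypothesis, it also shows that the optimal solution is unique.

***Index Terms***— Finite impulse response (FIR) filter, sparsity, hard thresholding, global optimality.

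## 1. INTRODUCTION

Every zero coefficient of an FIR filter saves a multiplication, but minimizing the number of nonzero coefficients under peak error bounds is a nonconvex problem. Jiang, Kwan, Zhu, and Liu [1] replace it by a sequence of subproblems whose constraints are balls. Their Proposition 1 recovers a global optimum of a subproblem from a solution of its dual, provided that no coefficient lies at the threshold of the recovery rule. This paper gives a simpler proof of that proposition.

We know of three earlier routes to results of this kind. The proof in [1] forms a second Lagrangian for the dual problem, with three further multiplier vectors. It then works through eight groups of Karush-Kuhn-Tucker (KKT) conditions to obtain feasibility and a zero duality gap. (We have not been able to consult the related journal paper [2].)

A shorter route comes from the general theory of Lagrangian relaxation [3]. One identifies the auxiliary problem as the Lagrangian dual and checks that the Lagrangian has a unique minimizer. One then differentiates the dual function by an envelope theorem of Danskin type [4] and concludes by Everett's sufficiency argument [5]. Here the envelope theorem has to cover a discontinuous objective on an unbounded domain. The third route, used for sparse regression in [6] and [7, Theorem 4], relaxes Boolean support variables and relies on a convex-concave saddle point.

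The proof below needs none of these theorems, and it does not use the fact that the auxiliary problem is a dual. It compares distances to a single point. Its ingredients have precedents. The derivative in the first step is an instance of the classical rule that the gradient of a dual function consists of the constraint residuals [3], [4], although here it takes only the quotient rule. Averaging constraints is the surrogate constraint idea [8], and it appears for intersections of balls in [9]. Bounding sparsity by an enclosing set on which it suffices to sort coefficients is the idea of the diagonal relaxation in [10]. Our contribution is to combine these into a direct proof.

Section 2 states and proves the proposition. Section 3 gives two examples that can be checked by hand, and Section 4 concludes.

## 2. PROPOSED PROOF

### 2.1. Problem Formulation

Let $\mathbf b_1,\dots,\mathbf b_K\in\mathbb R^{N+1}$ and $u_1,\dots,u_K\in\mathbb R$. In [1] these are computed from the filter specifications and the current iterate. Here they are arbitrary. Write $\|\mathbf h\|_0$ for the number of nonzero entries of $\mathbf h=[h_0\ \dots\ h_N]^T$. The subproblem is

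$$\min\ \|\mathbf h\|_0\quad\text{s.t.}\quad \|\mathbf h-\mathbf b_k\|_2^2\le u_k,\quad k=1,\dots,K. \tag{1}$$

For nonzero $\boldsymbol\lambda\ge\mathbf 0$ in $\mathbb R^K$, define

$$p_k=\|\mathbf b_k\|_2^2-u_k,\qquad r_n(\boldsymbol\lambda)=\frac{\left(\sum_k\lambda_kb_{k,n}\right)^2}{\mathbf 1^T\boldsymbol\lambda}. \tag{2}$$

The auxiliary problem is

$$\max\ \boldsymbol\lambda^T\mathbf p-\mathbf 1^T\mathbf z\quad\text{s.t.}\quad r_n(\boldsymbol\lambda)\le 1+z_n\ \ (n=0,\dots,N),\quad \boldsymbol\lambda\ge\mathbf 0,\quad \mathbf z\ge\mathbf 0. \tag{3}$$

For fixed $\boldsymbol\lambda$, the unique best choice of $\mathbf z$ is

$$z_n=\max\{r_n(\boldsymbol\lambda)-1,\,0\}. \tag{4}$$

Let $(\boldsymbol\lambda^*,\mathbf z^*)$ solve (3). As in [1], the formulas presuppose $\boldsymbol\lambda^*\ne\mathbf 0$. Remark 1 covers $\boldsymbol\lambda^*=\mathbf 0$ as well. Put

$$\mathbf m=\frac{\sum_k\lambda_k^*\mathbf b_k}{\mathbf 1^T\boldsymbol\lambda^*},\qquad \mathcal S=\{n: r_n(\boldsymbol\lambda^*)>1\}=\left\{n: m_n^2>\frac1{\mathbf 1^T\boldsymbol\lambda^*}\right\}. \tag{5}$$

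By (4), $\mathcal S$ is also the set of indices with $z_n^*>0$. The candidate solution $\mathbf x$ is

$$x_n=\begin{cases}m_n,& n\in\mathcal S,\\ 0,& n\notin\mathcal S.\end{cases} \tag{6}$$

Our (1), (3), and (6) are (12), (14), and (15) of [1], with the iteration index omitted.

### 2.2. Proof Strategy

The first step shows that $\mathbf x$ lies in every ball, and on the boundary of each ball that contributes to $\mathbf m$. The second step deduces that no feasible point is farther from $\mathbf m$ than $\mathbf x$ is. Since $\mathbf x$ keeps the largest entries of $\mathbf m$, every other vector that is at least as sparse is farther from $\mathbf m$, and is therefore infeasible.

### 2.3. Optimality of the Recovered Solution

***Proposition 1:*** If

$$r_n(\boldsymbol\lambda^*)\ne1\quad\text{for all } n\notin\mathcal S, \tag{7}$$

then $\mathbf x$ is the unique optimal solution of (1).

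Condition (7) is exactly condition (16) of [1]. Feasibility of (1) is not assumed.

*Proof:* *Step 1.* No $r_n(\boldsymbol\lambda^*)$ equals 1, so by continuity $\{n:r_n(\boldsymbol\lambda)>1\}=\mathcal S$ for all $\boldsymbol\lambda$ near $\boldsymbol\lambda^*$. By (4), $\boldsymbol\lambda^*$ is therefore a local maximizer, over $\boldsymbol\lambda\ge\mathbf 0$, of the rational function

$$G(\boldsymbol\lambda)=\boldsymbol\lambda^T\mathbf p-\sum_{n\in\mathcal S}\big(r_n(\boldsymbol\lambda)-1\big). \tag{8}$$

The quotient rule gives

$$\frac{\partial G}{\partial\lambda_k}(\boldsymbol\lambda^*)=p_k-\sum_{n\in\mathcal S}\left(2m_nb_{k,n}-m_n^2\right)=\|\mathbf x-\mathbf b_k\|_2^2-u_k. \tag{9}$$

Since $\lambda_k^*$ can be increased, (9) is at most zero. Thus $\mathbf x$ is feasible. If $\lambda_k^*>0$, it can also be decreased, so (9) equals zero.

*Step 2.* Let $\mathbf h$ be feasible. By Step 1,

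$$\|\mathbf h-\mathbf b_k\|_2^2-\|\mathbf x-\mathbf b_k\|_2^2\le0\quad\text{whenever }\lambda_k^*>0.$$

The left side is affine in $\mathbf b_k$, because the terms $\|\mathbf b_k\|_2^2$ cancel. Averaging with the weights $\lambda_k^*/\mathbf 1^T\boldsymbol\lambda^*$ gives

$$\|\mathbf h-\mathbf m\|_2^2\le\|\mathbf x-\mathbf m\|_2^2=\sum_{n\notin\mathcal S}m_n^2. \tag{10}$$

Suppose that the support $\mathcal T$ of $\mathbf h$ has at most $|\mathcal S|=\|\mathbf x\|_0$ elements. Then (10) reads

$$\sum_{n\in\mathcal T}(h_n-m_n)^2\le\sum_{n\in\mathcal T}m_n^2-\sum_{n\in\mathcal S}m_n^2. \tag{11}$$

By (5), the values $m_n^2$ with $n\in\mathcal S$ are positive and strictly larger than all the others. As $|\mathcal T|\le|\mathcal S|$, the right side of (11) is negative unless $\mathcal T=\mathcal S$. Hence $\mathcal T=\mathcal S$, and (11) gives $\mathbf h=\mathbf x$. ■

*Remark 1 (zero multiplier):* One may admit $\boldsymbol\lambda=\mathbf 0$ in (3) by setting $r_n(\mathbf 0)=0$. If $\boldsymbol\lambda^*=\mathbf 0$, then $\mathcal S$ is empty, $\mathbf x=\mathbf 0$, and the optimal value of (3) is zero. Let $\mathbf e_k$ be the $k$th unit vector. For small $t>0$, the pair $(t\mathbf e_k,\mathbf 0)$ is feasible for (3) and has value $tp_k$. Thus $p_k\le0$ for every $k$, which says that $\mathbf 0$ is feasible for (1). It is then the unique optimum, so Proposition 1 holds in this case too.

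*Remark 2 (equal optimal values):* The proof in [1] also shows that, under (7), problems (1) and (3) have the same optimal value. We did not need this, but it follows at once. The function $G(t\boldsymbol\lambda^*)=|\mathcal S|+t\big(G(\boldsymbol\lambda^*)-|\mathcal S|\big)$ has a local maximum at $t=1$, so $G(\boldsymbol\lambda^*)=|\mathcal S|$.

*Remark 3 (scope of the hypothesis):* Uniqueness shows that (7) is restrictive. Fix the centers and replace every $u_k$ by $u_k+t$. Suppose that (7) holds with $\boldsymbol\lambda^*\neq\mathbf 0$ at some $t$. Any decrease of $t$ shrinks the feasible set and removes $\mathbf x$, which lies on the boundary of a ball. By uniqueness, every remaining feasible vector has more nonzero entries than $\mathbf x$. Distinct such $t$ therefore give distinct optimal values in $\{0,\dots,N+1\}$, so there are at most $N+2$ of them.

## 3. NUMERICAL EXAMPLES

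In the first example, (7) holds. Take $\mathbf b_1=[2\ \ 1]^T$, $\mathbf b_2=[4\ \ 1]^T$, and $u_1=u_2=2$, so that $\mathbf p=[3\ \ 15]^T$. Since $z_0\ge r_0(\boldsymbol\lambda)-1$ and $z_1\ge0$, the objective of (3) is at most

$$3\lambda_1+15\lambda_2+1-\frac{(2\lambda_1+4\lambda_2)^2}{\lambda_1+\lambda_2}=1-\frac{(\lambda_1-\lambda_2)^2}{\lambda_1+\lambda_2}\le 1.$$

The value 1 is attained at $\boldsymbol\lambda^*=[1/4\ \ 1/4]^T$, where $r_0=9/2$ and $r_1=1/2$. This gives $\mathbf m=[3\ \ 1]^T$ and $\mathbf x=[3\ \ 0]^T$. As a direct check, both discs miss the axis $h_0=0$, and they meet the axis $h_1=0$ in the intervals $[1,3]$ and $[3,5]$. So $\mathbf x$ is the only feasible vector with a zero entry.

The second example shows that (7) cannot simply be dropped. Take $N=0$, $K=1$, $b_{1,0}=2$, and $u_1=1$. By (4), the objective of (3) becomes $3\lambda-\max\{4\lambda-1,0\}$. Its only maximizer is $\lambda^*=1/4$, where $r_0=1$. Rule (6) returns $x_0=0$, which lies outside the feasible interval $[1,3]$.

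## 4. CONCLUSIONS

We have reproved the main theorem of [1] under its original hypothesis that no coefficient lies at the threshold. One derivative gives feasibility, and one averaged inequality gives both optimality and uniqueness. Geometrically, the closed ball centered at $\mathbf m$ with $\mathbf x$ on its boundary contains the whole feasible set, and contains no other vector as sparse as $\mathbf x$.
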